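# DUAL CONVERGENCE FOR SLOWLY PARAMETRIZED PENALTY ALGORITHMS IN NONCONVEX SEMIALGEBRAIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty algorithm yields a multiplier estimate at each iterate. We ask whether these estimates converge when multipliers are not unique and the data are locally Lipschitz and semialgebraic, hence possibly nonconvex and nonsmooth. First, we consider the exponential penalty and the log-barrier with rationally independent weights. We show that a given primal limit admits only finitely many dual limits when the stationarity residual is at most of the order of the penalty parameter. Then we prove that, for these two schemes, the whole dual sequence of an inexact penalty-proximal algorithm converges. We assume bounded primal and dual sequences, a slowly decreasing parameter, and step sizes at most of the order of that parameter; bounded steps suffice for weakly convex data. Strict complementarity and second-order conditions are not needed. Finally, with two or more constraints, we show that this theorem fails for the log-barrier with any rationally dependent weights, including the usual equal ones, and for the inverse barrier with any weights.

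**Keywords.** Nonconvex programming, penalty function, multiplier, semialgebraic set, functional transcendence.

**AMS Classification.** 90C26, 49M37, 14P10.

## 1. Introduction

When a program has several Karush-Kuhn-Tucker (KKT) multipliers, the estimates produced by a penalty method may approach the multiplier set without converging. Convexity offers a candidate for the limit, namely the minimizer of the conjugate penalty on that set, called the $\theta^*$-center. Exact penalty paths are studied from this viewpoint in [1], and dual convergence of penalty-proximal algorithms is proved for linear programs in [2, 3]. Alvarez, Carrasco and Champion [4], whose work is our starting point, considered smooth convex programs and asked for a nonsmooth theory. Their convergence statements need a further hypothesis, as Example 4.1 below shows.

Less is known without convexity. Wright and Orban [5] obtain convergence of log-barrier multipliers under the Mangasarian-Fromovitz condition, strict complementarity and a second-order condition. Haeser, Hinder and Ye [6] give conditions for boundedness and maximal complementarity. Tame geometry yields convergence of exact paths [7, 8], and of Lagrangian methods under a regularity condition on the constraint Jacobian [9]. We know of no result on the whole dual sequence of a primal penalty algorithm for general degenerate nonconvex programs, even polynomial ones. The difficulty is that the estimates depend on the constraint values divided by a vanishing parameter, so primal convergence does not control them.

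We treat locally Lipschitz semialgebraic data and the three penalties singled out in [4], with a weight attached to each constraint. After fixing the setting in §2, we prove in §3 that a finite set takes the place of the $\theta^*$-center for two schemes: the exponential penalty, and the log-barrier with weights linearly independent over $\mathbb Q$. In §4 we deduce full dual convergence for bounded runs of slowly parametrized penalty-proximal algorithms, under a bound on the step sizes. We also prove that, with at least two constraints, this result holds for no other choice among the three weighted penalties. For the log-barrier, dual convergence on this class of programs is therefore equivalent to an arithmetic property of the weights.

## 2. Weighted Penalty Methods and Their Multipliers

Consider the problem

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le 0,\ i=1,\dots,m\},$$

where

$$f_0,\dots,f_m:\mathbb R^d\to\mathbb R\ \text{ are locally Lipschitz and semialgebraic.}\tag{H$_1$}$$

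With $\partial$ denoting the Clarke subdifferential, put

$$L(x,\lambda):=f_0(x)+\sum_{i=1}^m\lambda_if_i(x),\qquad \partial_xL(x,\lambda):=\partial f_0(x)+\sum_{i=1}^m\lambda_i\partial f_i(x).$$

The graph of $\partial_xL$ is closed and semialgebraic. We call $(x,\lambda)$ a *KKT pair* if $0\in\partial_xL(x,\lambda)$ and $\lambda_i\ge0$, $f_i(x)\le0$, $\lambda_if_i(x)=0$ for $i=1,\dots,m$.

Fix weights $w_1,\dots,w_m>0$. Let $\theta$ be the exponential penalty $e^u$, the log-barrier $-\ln(-u)$, or the inverse barrier $-1/u$. The two barriers equal $+\infty$ for $u\ge0$. For $r>0$ define

$$f(x,r):=f_0(x)+r\sum_{i=1}^mw_i\,\theta(f_i(x)/r).$$

Wherever this is finite, set

$$\lambda_i(x,r):=w_i\,\theta'(f_i(x)/r),\qquad G(x,r):=\partial_xL(x,\lambda(x,r)).$$

The set $G(x,r)$ contains the Clarke subdifferential of $f(\cdot,r)$ at $x$. Our positive results assume one of the following:

$$\begin{array}{ll}\text{(a)}&\theta\text{ is the exponential penalty;}\\ \text{(b)}&\theta\text{ is the log-barrier and }w_1,\dots,w_m\text{ are linearly independent over }\mathbb Q.\end{array}\tag{H$_2$}$$

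Weights as in (b) can be taken arbitrarily close to $1$.

We measure stationarity by the product of a subgradient norm and a distance, as in the theory of asymptotic critical values [10].

**Definition 2.1.** *Let $r_k>0$ and $c^k\in\mathbb R^d$. A vector $\bar\lambda\in\mathbb R^m$ is* selected along *$(r_k,c^k)_k$ if there are $x^k$, $r_k'>0$ and $g^k\in G(x^k,r'_k)$ such that*

$$r_k'/r_k\to1,\qquad \lambda(x^k,r'_k)\to\bar\lambda,\qquad \|g^k\|\,\|x^k-c^k\|=o(r_k).$$

*The set $\Lambda(c)$ of* centers *relative to $c\in\mathbb R^d$ consists of the vectors selected along $(r_k,c)_k$ for some sequence $r_k\to0$.*

We use the elementary properties of semialgebraic sets freely, in particular cell decomposition, monotonicity and semialgebraic choice [11]. We also need four published results.

**(T1) Chain rule** [12, Theorem 5.8]. Let $\varphi$ be locally Lipschitz and semialgebraic, and let $x(\cdot)$ be absolutely continuous. For almost every $t$, one has $(\varphi\circ x)'(t)=\langle\xi,x'(t)\rangle$ for all $\xi\in\partial\varphi(x(t))$.

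**(T2) Puiseux expansion with parameters** [13]. Consider finitely many semialgebraic functions on $U\times\,]0,1[$, where $U$ is an open ball. There are a closed ball $U'\subset U$ of positive radius, a number $s_0>0$ and an integer $M\ge1$ with the following property. On $U'\times\,]0,s_0]$, each function is either identically zero or of the form $s^\kappa A(y,s^{1/M})$, where $\kappa\in\mathbb Q$ and $A$ is analytic and has no zero near $U'\times[0,s_0^{1/M}]$.

**(T3) Uniform finiteness** [14, 11]. In a family of sets defined by a first-order formula involving real polynomials and $\exp$, the number of connected components is finite and uniformly bounded.

**(T4) Ax's theorem** [15]. Let $\xi_1,\dots,\xi_\nu$, with $\nu\ge1$, be power series in one variable that vanish at $0$ and are linearly independent over $\mathbb Q$. Then $\mathbb C(\xi_1,\dots,\xi_\nu,e^{\xi_1},\dots,e^{\xi_\nu})$ has transcendence degree at least $\nu+1$ over $\mathbb C$.

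Our first lemma is a version of the classical Bochnak-Łojasiewicz inequality for the Lagrangian.

**Lemma 2.1.** *Assume* (H$_1$) *and fix $c\in\mathbb R^d$, $\mu\in\mathbb R^m$ and $v\in\mathbb R$. There is $C>0$ such that*

$$|L(x,\lambda)-v|\le C\Big(\|g\|\,\|x-c\|+\sum_{i=1}^m|f_i(x)|\,|\lambda_i-\mu_i|\Big)$$

*whenever $g\in\partial_xL(x,\lambda)$ and $|L(x,\lambda)-v|\le1/C$.*

*Proof.* Write $\ell=L(x,\lambda)-v$, and let $Q$ be the expression in parentheses. If the claim fails, there is a semialgebraic curve $s\mapsto(x,\lambda,g)(s)$, $0<s<1$, in the graph of $\partial_xL$ along which $|\ell|\le s$ and $Q<s|\ell|$.

By Puiseux expansion, every semialgebraic function $\varphi$ satisfies $s\varphi'(s)=O(|\varphi(s)|)$ as $s\to0$. Moreover, $s\ell'/\ell$ has a positive limit, because $\ell\ne0$ and $\ell\to0$. On the other hand, (T1) gives, for almost every small $s$,

$$s\ell'=\langle g,s(x-c)'\rangle+\sum_if_i(x)\,s(\lambda_i-\mu_i)'=O(Q)=o(|\ell|).$$

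This is a contradiction. □

## 3. Finiteness of the Set of Centers

This section is devoted to the following theorem, which involves no particular algorithm.

**Theorem 3.1.** *Under* (H$_1$) *and* (H$_2$), *there is an integer $N$ for which the following hold.*

(i) *At most $N$ vectors are selected along any given sequence $(r_k,c^k)_k$.*

(ii) *For every $c$, the set $\Lambda(c)$ has at most $N$ elements.*

(iii) *For every $c\in\mathbb R^d$ and $v\in\mathbb R$, there is a finite set $\mathcal E$ of affine functions on $\mathbb R$ with the following property. Suppose that $r_k\to0$, $g^k\in G(x^k,r_k)$, $\|g^k\|\,\|x^k-c\|=o(r_k)$, $f_0(x^k)\to v$, and that $(\lambda(x^k,r_k))_k$ is bounded. Then, for some $\psi\in\mathcal E$ and along a subsequence,*

$$f(x^k,r_k)=v+r_k\,\psi(\ln(1/r_k))+o(r_k).$$

**Remark 3.1.** Suppose that a method produces $x^k\to x^\infty$ and stops its inner iterations when $\|g^k\|\le Cr_k$. By (ii), its dual cluster points lie in the finite set $\Lambda(x^\infty)$, however fast $r_k$ tends to $0$. This set does not depend on the method.

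**Remark 3.2.** Several centers can occur. Take $x=(y,z)$, $f_0=z$, $f_1=y^2-z$ and $f_2=-3y^2-z$, with the exponential penalty and unit weights. Critical points of $f(\cdot,r)$ are characterized by $\lambda_1+\lambda_2=1$ and $y(\lambda_1-3\lambda_2)=0$. The one with $y=0$ gives the $\theta^*$-center $(\frac12,\frac12)$. The minimizers satisfy $4y^2=r\ln3$ and give $(\frac34,\frac14)$.

The proof rests on three lemmas. For $\pi=(r,c)$ with $r>0$, let $\Gamma_\pi\subset\mathbb R^{m+d}\times\mathbb R^{m+d}$ be the set of pairs

$$a=\Big(\frac{f_1(x)}r,\dots,\frac{f_m(x)}r,\ x-c\Big),\qquad b=\Big(\lambda,\ -\frac gr\Big),\qquad\text{with } g\in\partial_xL(x,\lambda).\tag{1}$$

Here $\lambda$ is free, so the family $(\Gamma_\pi)_\pi$ is semialgebraic and does not involve $\theta$. By (T1), along any $C^1$ curve in $\Gamma_\pi$ we have

$$\sum_{j=1}^{m+d}b_j\,da_j=-\,d\big(f_0(x)/r\big).\tag{2}$$

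Consequently, $\sum_jda_j\wedge db_j$ pulls back to zero under every $C^2$ map from an open subset of $\mathbb R^2$ into $\Gamma_\pi$.

Let $J\subset\{1,\dots,m\}$. We call a semialgebraic set $Z\subset\mathbb R^J\times\mathbb R^J$ *isotropic* if $\sum_{j\in J}da_j\wedge db_j$ pulls back to zero under every semialgebraic $C^1$ map from an open subset of $\mathbb R^2$ into $Z$. For $z\in\mathbb R^J\times\mathbb R^J$, define

$$\phi_J(z,\pi):=\inf_{(a,b)\in\Gamma_\pi}\Big\{\|(a_J,b_J)-z\|+\sum_{j\notin J}|a_jb_j|\Big\},$$

where the sum includes the indices $j>m$. This function is semialgebraic, and it is 1-Lipschitz in $z$.

The stability of isotropy under tame limits is familiar in microlocal geometry [16]. We need the following form of it.

**Lemma 3.1.** *For every semialgebraic curve $s\mapsto\pi(s)$, $0<s<1$, the set*

$$Z:=\{z\mid \phi_J(z,\pi(s))\to0\text{ as }s\to0\}$$

*is semialgebraic and isotropic.*

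*Proof.* The set is defined by a first-order formula, so it is semialgebraic. Let $\zeta:U\to Z$ be semialgebraic and $C^1$, where $U\subset\mathbb R^2$ is a ball. Choose $(a,b)(y,s)\in\Gamma_{\pi(s)}$ semialgebraically so that it attains $\phi_J(\zeta(y),\pi(s))$ to within $s$. Apply (T2) to its coordinates, and take $y$ in the interior of $U'$.

For $j\in J$, the functions $a_j$ and $b_j$ converge as $s\to0$ to the coordinates of $\zeta$. Their exponents $\kappa$ are thus nonnegative, and their derivatives in $y$ converge as well.

For $j\notin J$, (T2) gives $d_ya_j=O(|a_j|)$ and $d_yb_j=O(|b_j|)$. Hence $d_ya_j\wedge d_yb_j=O(|a_jb_j|)\to0$.

For fixed $s$, the sum of $d_ya_j\wedge d_yb_j$ over all $j$ is zero. Letting $s\to0$, we find that the pull-back by $\zeta$ vanishes on $U'$. The same argument applies inside any ball contained in $U$. By continuity, the pull-back vanishes on $U$. □

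The idea of using Ax's theorem to exclude an arc of critical points comes from recent work on Gaussian mixtures; see [17, 18], the first of which credits it to Wang. In the next lemma, the dimension bound that this argument requires is supplied by isotropy.

**Lemma 3.2.** *Let $\mathcal G_J:=\{(u,(w_ie^{u_i})_{i\in J})\mid u\in\mathbb R^J\}$. If $Z$ is semialgebraic and isotropic, then $Z\cap\mathcal G_J$ is finite.*

*Proof.* The intersection is semianalytic and, by (T3), has finitely many components. If it is infinite, it therefore contains a nonconstant analytic arc. Let $u(t)$, $|t|<1$, be the first component of that arc.

Let $V$ be the smallest linear subspace defined over $\mathbb Q$ that contains all the vectors $u(t)-u(0)$, and put $\nu:=\dim V\ge1$. Choose an integer matrix $B$ whose columns form a basis of $V$, and write $u(t)=u(0)+B\xi(t)$. Then $\xi(0)=0$. By minimality of $V$, the functions $\xi_1,\dots,\xi_\nu$ are linearly independent over $\mathbb Q$.

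On $\mathbb R^\nu\times\mathbb R^\nu_{++}$ define the smooth semialgebraic map $\Phi(\xi,y)=(a,b)$ by

$$a=u(0)+B\xi,\qquad b_i=w_ie^{u_i(0)}\prod_{l=1}^\nu y_l^{B_{il}}.$$

The set $Z':=\Phi^{-1}(Z)$ contains the arc $(\xi(t),e^{\xi(t)})$. Moreover,

$$\Phi^*\Big(\sum_{i\in J}da_i\wedge db_i\Big)=\sum_{j,l}\big(B^{\mathsf T}\operatorname{diag}(b)B\big)_{jl}\,d\xi_j\wedge\frac{dy_l}{y_l}.$$

The matrix in this formula is positive definite, so the form is nondegenerate. Since $Z$ is isotropic, the form vanishes on the tangent spaces of every semialgebraic $C^1$ cell in $Z'$. Thus $\dim Z'\le\nu$.

It follows that any $\nu+1$ coordinates satisfy a nontrivial polynomial relation on $Z'$, and hence on the arc. This contradicts (T4). □

For the log-barrier, let $\Gamma_\pi(\varepsilon)$ be the set of $(a,b)\in\Gamma_\pi$ such that

$$a_i<0\ \text{ and }\ |a_ib_i+w_i|\le\varepsilon\quad(i\le m),\qquad\quad |a_jb_j|\le\varepsilon\quad(j>m).$$

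On this set put $\ell_0:=f_0(x)/r$ and $\ell_i:=\ln(-a_i)$ for $1\le i\le m$. Let $T_i(\pi,\varepsilon)\subset\mathbb R$ be the set of values of $\ell_i$. The families $T_0$ and $\exp T_i$, $i\ge1$, are semialgebraic. Hence all these sets have at most $N_0$ components, for some $N_0$ independent of $(\pi,\varepsilon)$.

The next proof uses the residue argument from the theory of integration in finite terms [19].

**Lemma 3.3.** *Suppose that the weights are linearly independent over $\mathbb Q$. For each $\eta>0$ there is $\varepsilon>0$ such that, for all $\pi$ and all $i\in\{0,\dots,m\}$, every component of $T_i(\pi,\varepsilon)$ has length at most $\eta$.*

*Proof.* Suppose not. The sets increase with $\varepsilon$, so a single index $i$ violates the conclusion for every $\varepsilon$. By semialgebraic choice we obtain $\pi(s)$, $t(s)$ and $(a,b)(y,s)\in\Gamma_{\pi(s)}(s)$, for $0<y<\eta$ and $0<s<1$, such that

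$$\ell_0=t(s)+y\quad\text{if }i=0,\qquad\qquad a_i=t(s)(1+y)\quad\text{if }i\ge1.\tag{3}$$

Apply (T2) to the coordinates and restrict $y$ to the resulting interval. For $j\le m$, the leading coefficient $\alpha_j(y):=\lim_{s\to0}s^{-\kappa_j}a_j(y,s)$ is analytic, semialgebraic and nowhere zero. Also, $\partial_ya_j/a_j\to\alpha_j'/\alpha_j$ uniformly. For $j>m$, either $a_j\equiv0$ or $\partial_ya_j/a_j$ is bounded. By (2),

$$\partial_y\ell_0=-\sum_{j:\,a_j\not\equiv0}a_jb_j\,\frac{\partial_ya_j}{a_j}\ \longrightarrow\ \sum_{j=1}^mw_j\frac{\alpha_j'}{\alpha_j}$$

uniformly as $s\to0$. Fix $y_0$ in the interval. The limit $h(y):=\lim_{s\to0}\big(\ell_0(y,s)-\ell_0(y_0,s)\big)$ therefore exists, is semialgebraic, and satisfies

$$dh=\sum_{j=1}^mw_j\,\frac{d\alpha_j}{\alpha_j}.\tag{4}$$

The functions $h,\alpha_1,\dots,\alpha_m$ are analytic and algebraic. They extend meromorphically to a common compact connected Riemann surface, on which (4) still holds. Since $dh$ has no residues, at every point $P$ of this surface we have

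$$\sum_{j=1}^mw_j\operatorname{ord}_P\alpha_j=0.$$

The orders are integers, so they all vanish. Each $\alpha_j$ is thus constant, and $h=0$. But (3) says that either $h(y)=y-y_0$, or $\alpha_i$ is a nonzero multiple of $1+y$. This is a contradiction. □

*Proof of Theorem 3.1.* **The exponential penalty.** Fix $J$, and consider distinct vectors $\bar\lambda^1,\dots,\bar\lambda^n$ with support $J$. Suppose that they are all selected along one sequence $\pi_k=(r_k,c^k)$, or that they all belong to one set $\Lambda(c)$. Let $z^l$ be the point of $\mathcal G_J$ whose second component is $\bar\lambda^l_J$.

The sequences in Definition 2.1 give, through (1), points of $\Gamma_{\pi_k}$ with $a_i=(r_k'/r_k)\ln(b_i/w_i)$ for $i\le m$. Since $t\ln t\to0$ as $t\to0$, it follows that $\phi_J(z^l,\pi_k)\to0$ along the sequence that selects $\bar\lambda^l$.

We claim that some semialgebraic curve $\pi(s)$ satisfies

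$$\varepsilon(s):=\max_l\phi_J(z^l,\pi(s))\to0\quad\text{as }s\to0.$$

In the first case $\inf_\pi\max_l\phi_J(z^l,\pi)=0$, and semialgebraic choice applies. In the second case take $\pi(s)=(s,c)$. Each $\phi_J(z^l,\pi(s))$ then has a limit by monotonicity, and that limit must be zero.

Let $Z$ be the set of Lemma 3.1. By Lemma 3.2, we can surround the points $z^l$ by disjoint closed balls whose boundary spheres avoid $Z\cap\mathcal G_J$. Set

$$Y(\pi,\varepsilon):=\{z\in\mathcal G_J\mid\phi_J(z,\pi)\le\varepsilon\}.$$

The set $Y(\pi(s),\varepsilon(s))$ contains every $z^l$, and for small $s$ it avoids the spheres. Indeed, otherwise compactness and the Lipschitz property of $\phi_J$ would give a point $z\in\mathcal G_J$ on a sphere with $\liminf_{s\to0}\phi_J(z,\pi(s))=0$. By monotonicity, this point would lie in $Z$.

Thus $Y(\pi(s),\varepsilon(s))$ has at least $n$ components. By (T3), the number of components of $Y(\pi,\varepsilon)$ has a bound independent of $(\pi,\varepsilon)$. Summing these bounds over $J$ proves (i) and (ii).

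For (iii), pass to a subsequence along which $\lambda^k:=\lambda(x^k,r_k)\to\bar\lambda\in\Lambda(c)$. Since $f_i(x^k)=r_k\ln(\lambda_i^k/w_i)$, we have $f_i(x^k)(\lambda_i^k-\bar\lambda_i)=o(r_k)$, whether or not $\bar\lambda_i=0$. Lemma 2.1 with $\mu=\bar\lambda$ gives $L(x^k,\lambda^k)=v+o(r_k)$. Therefore, with $0\ln0=0$,

$$\frac{f(x^k,r_k)-v}{r_k}\to\sum_i\bar\lambda_i\big(1-\ln(\bar\lambda_i/w_i)\big).$$

By (ii), the right side takes finitely many values.

**The log-barrier.** Given $\eta>0$, take $\varepsilon$ from Lemma 3.3. The sequences in Definition 2.1 give points of $\Gamma_{\pi_k}(\varepsilon)$ for all large $k$. Write $\ell_i^k$ for the corresponding values of $\ell_i$. For $i\ge1$ we have $\bar\lambda_i=\lim w_ie^{-\ell_i^k}$.

Each $T_i(\pi_k,\varepsilon)$ is a union of at most $N_0$ intervals of length at most $\eta$, and $\eta$ is arbitrary. Hence the vectors selected along $(\pi_k)_k$ have at most $N_0$ distinct positive values in each coordinate. This proves (i) with $N=(N_0+1)^m$.

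Now fix $c$ and $i\ge1$. For small $r$, the exponentials of the left endpoints of the components of $T_i((r,c),\varepsilon)$ are positive semialgebraic functions of $r$. These endpoints therefore have the form

$$\kappa_l\ln(1/r)+\gamma_l+o(1),$$

with at most $N_0$ indices $l$. Thus every sequence with $r_k\to0$, $g^k\in G(x^k,r_k)$ and $\|g^k\|\,\|x^k-c\|=o(r_k)$ has a subsequence along which

$$\ell_i^k=\kappa\ln(1/r_k)+\gamma+o(1).\tag{5}$$

All pairs $(\kappa,\gamma)$ arising in this way lie in $\bigcup_l\{\kappa_l\}\times[\gamma_l,\gamma_l+\eta]$. Since $\eta$ is arbitrary, there are at most $N_0$ such pairs. This proves (ii).

In the situation of (iii), we have $\lambda_i(x^k,r_k)f_i(x^k)=-w_ir_k$. Lemma 2.1 with $\mu=0$ then shows that $\ell_0^k-v/r_k$ is bounded. The left endpoints of the components of $T_0((r,c),\varepsilon)-v/r$ are semialgebraic in $r$, so they have limits in $[-\infty,+\infty]$. The preceding argument shows that at most $N_0$ numbers occur as cluster values of such sequences $\ell_0^k-v/r_k$. Finally,

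$$\frac{f(x^k,r_k)-v}{r_k}=\Big(\ell_0^k-\frac v{r_k}\Big)-\sum_{i=1}^mw_i\ell_i^k,$$

so (iii) follows from (5). □

## 4. Penalty-Proximal Point Algorithms

### 4.1. The Framework

Given step sizes $h_k>0$, the exact algorithm takes

$$x^k\in\operatorname*{argmin}_x\Big\{f(x,r_k)+\frac1{2h_k}\|x-x^{k-1}\|^2\Big\}.\tag{6}$$

Global minimization is not required. Following the relative error approach of [20], we only ask that, for a fixed $\sigma>0$ and some $g^k\in G(x^k,r_k)$,

$$\begin{aligned}&f(x^k,r_k)+\frac\sigma{h_k}\|x^k-x^{k-1}\|^2\le f(x^{k-1},r_k)<+\infty,\\ &\sigma h_k\|g^k\|\le\|x^k-x^{k-1}\|.\end{aligned}\tag{PPPA}$$

If $f(x^0,r_1)$ is finite, the iterates (6) satisfy these conditions with $\sigma=1/2$. The dual sequence is $\lambda^k:=\lambda(x^k,r_k)$. We make three assumptions.

**(A$_1$)** The sequences $(x^k)_k$ and $(\lambda^k)_k$ are bounded.

**(A$_2$)** The sequence $(r_k)_k$ is nonincreasing and tends to $0$. Moreover, either

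- (a) $1/r_{k+1}-1/r_k=o(h_k)$, or
- (b) $1/r_{k+1}-1/r_k=O(h_k)$ and $x^k$ converges to some $x^\infty$.

**(A$_3$)** Either $h_k=O(r_k)$, or $(h_k)_k$ is bounded and the data are weakly convex.

Here *weakly convex* means that on each ball the functions $f_i+\gamma\|\cdot\|^2$ are convex for some $\gamma$. Convex functions and $C^2$ functions have this property. For constant steps and $r_k=k^{-\alpha}$, alternative (a) covers $0<\alpha<1$, and (b) allows $\alpha=1$.

### 4.2. Boundedness and Oscillation of the Multipliers

Dual boundedness follows from a constraint qualification, by the normalization argument of [4, Lemma 2.1].

**Lemma 4.1.** *Assume* (H$_1$). *Let $(x^k)_k$ be bounded and satisfy* (PPPA), *with $r_k\to0$ and $\inf_kh_k>0$. Suppose that each of its cluster points $\bar x$ satisfies*

$$0\notin\operatorname{conv}\bigcup\{\partial f_i(\bar x)\mid i\ge1,\ f_i(\bar x)\ge0\}.\tag{7}$$

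*Then $(\lambda^k)_k$ is bounded.*

*Proof.* By (PPPA), $(g^k)_k$ is bounded. Suppose that $\sum_i\lambda_i^k\to\infty$ and $x^k\to\bar x$ along a subsequence. If $f_i(\bar x)<0$, then $\lambda_i^k\to0$ along it. Divide the inclusion $g^k\in\partial_xL(x^k,\lambda^k)$ by $\sum_i\lambda_i^k$. A further subsequence yields a limit that contradicts (7). □

For convex data, Slater's condition implies (7). For smooth data and feasible $\bar x$, (7) is the Mangasarian-Fromovitz condition.

Individual iterates need not be stationary to the accuracy required in Definition 2.1. The next result controls the multipliers at the other iterates. It is the reason for allowing moving points $c^k$ in Theorem 3.1(i).

**Proposition 4.1.** *Assume* (H$_1$) *and* (H$_2$). *Let $g^k\in G(x^k,r_k)$, and suppose that $\lambda^k=\lambda(x^k,r_k)$ is bounded and that $\lambda^k-\lambda^{k-1}\to0$. Let $K_p=\{p,\dots,q(p)\}$ satisfy, as $p\to\infty$,*

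$$\max_{k\in K_p}|r_k/r_p-1|\to0,\qquad S_p:=\sum_{k=p+1}^{q(p)}\|g^k\|\,\|x^k-x^{k-1}\|=o(r_p).$$

*Then $\operatorname{diam}\{\lambda^k\mid k\in K_p\}\to0$.*

*Proof.* Suppose that the diameter is at least $\eta>0$ for infinitely many $p$. Take $N$ from Theorem 3.1, and put $\eta_l:=5^{-l}\eta$. For each such $p$ that is large enough, we construct integer intervals

$$K_p=K^0\supset K^1\supset\dots\supset K^N$$

such that the multipliers indexed by $K^l$ have diameter at least $\eta_l$.

Given $K^l$, let $k_l$ minimize $\|g^k\|$ over $K^l$. Some $j\in K^l$ satisfies $\|\lambda^j-\lambda^{k_l}\|\ge\eta_l/2$. If $l<N$, let $K^{l+1}$ be the largest subinterval of $K^l$ containing $j$ on which

$$\|\lambda^k-\lambda^{k_l}\|\ge\eta_l/4.\tag{8}$$

At the endpoint of $K^{l+1}$ facing $k_l$, the left side of (8) is at most $\eta_l/4+o(1)$. So the diameter on $K^{l+1}$ is at least $\eta_l/4-o(1)\ge\eta_{l+1}$, as required.

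Put $c^p:=x^{k_N}$. Both $k_l$ and $k_N$ lie in $K^l$. The triangle inequality and the minimality of $\|g^{k_l}\|$ give

$$\|g^{k_l}\|\,\|x^{k_l}-c^p\|\le S_p=o(r_p),\qquad l=0,\dots,N.$$

Along a subsequence of $p$, the $N+1$ vectors $\lambda^{k_l}$ converge. Their limits are distinct by (8), and all are selected along the same subsequence of $(r_p,c^p)_p$. This contradicts Theorem 3.1(i). □

### 4.3. Convergence of the Whole Dual Sequence

**Theorem 4.1.** *Assume* (H$_1$) *and* (H$_2$), *and let $(x^k)_k$ satisfy* (PPPA) *and* (A$_1$)-(A$_3$). *Then $(\lambda^k)_k$ converges to a vector $\lambda^\infty$, and $(\bar x,\lambda^\infty)$ is a KKT pair for every cluster point $\bar x$ of $(x^k)_k$. The limit belongs to the finite set $\Lambda(c)$, where $c$ is arbitrary under* (A$_2$)(a) *and $c=x^\infty$ under* (A$_2$)(b).

*Proof.* Fix $c$ as in the statement. All estimates concern large $k$, and $C$ denotes positive constants independent of $k$. Set

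$$\delta_k:=\frac{r_k}{r_{k+1}}-1,\qquad\tau_k:=\ln\frac1{r_{k+1}},\qquad\rho_k:=\frac{\|g^k\|\,\|x^k-c\|}{r_k},\qquad D_k:=\frac{f(x^{k-1},r_k)-f(x^k,r_k)}{r_k}.$$

Since $(h_k)_k$ is bounded, (A$_2$) gives $\delta_k\to0$. Hence $\delta_k/2\le\tau_k-\tau_{k-1}\le\delta_k$. By (PPPA),

$$r_kD_k\ \ge\ \frac\sigma{h_k}\|x^k-x^{k-1}\|^2\ \ge\ \sigma^2\|g^k\|\,\|x^k-x^{k-1}\|\ \ge\ \sigma^3h_k\|g^k\|^2.\tag{9}$$

In both cases of (A$_2$), we have $(1/r_{k+1}-1/r_k)\|x^k-c\|^2=o(h_k)$. Therefore

$$\delta_k\rho_k^2\le\omega_kD_k\quad\text{for some positive sequence }\omega_k\to0.\tag{10}$$

*Step 1. An energy inequality.* Put $u_i^k:=f_i(x^k)/r_k$ for $i\ge1$, and $B_k(t):=\sum_iw_i\theta(tu_i^k)$. By (A$_1$), we have $u_i^k\le C$ for the exponential penalty, and $1/C\le-u_i^k\le C/r_k$ for the log-barrier. In both cases,

$$|B_k'(t)|\le C,\qquad|B_k(t)|\le C\ln(1/r_k)\quad(1\le t\le2),\qquad|\lambda_i^ku_i^k|\le C.\tag{11}$$

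Since $f(x^k,r)=f_0(x^k)+rB_k(r_k/r)$, we obtain $|\partial_rf(x^k,r)|\le C\ln(1/r)$ on $[r_{k+1},r_k]$. Write $F_k:=f(x^k,r_{k+1})$ and $R(r):=C\int_0^r\ln(1/s)\,ds$. Then

$$F_k+R(r_{k+1})\le F_{k-1}+R(r_k)-r_kD_k.$$

By (11), $F_k-f_0(x^k)\to0$. The left side is thus bounded below, and it decreases to some $v\in\mathbb R$. It follows that

$$f_0(x^k)\to v,\qquad\sum_kr_kD_k<\infty,\qquad E_k:=\frac{F_k-v}{r_{k+1}}\ge-C\tau_k.\tag{12}$$

Let $u_0^k:=(f_0(x^k)-v)/r_k$. Lemma 2.1 with $\mu=0$, together with (11), gives $|u_0^k|\le C(1+\rho_k)$. Since $E_k=(1+\delta_k)u_0^k+B_k(1+\delta_k)$, we deduce that

$$\Big|E_k-\frac{f(x^k,r_k)-v}{r_k}\Big|\le C\delta_k(1+\rho_k).\tag{13}$$

The fraction in (13) equals $E_{k-1}-D_k$. Also, $\delta_k\rho_k\le\delta_k+\omega_kD_k$ by (10). Hence

$$E_k-E_{k-1}\le-\tfrac12D_k+C\delta_k.\tag{14}$$

*Step 2. The energy is asymptotically affine in $\tau_k$.* We record two facts.

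- (F1) Given $\varepsilon,M>0$, every large $k$ with $\rho_k\ge\varepsilon$ satisfies $E_k-E_{k-1}\le-M(\tau_k-\tau_{k-1})$. This follows from (10) and (14).
- (F2) Every subsequence with $\rho_k\to0$ has a further subsequence along which $E_k-\psi(\tau_k)\to0$ for some $\psi\in\mathcal E$. This follows from (13) and Theorem 3.1(iii).

Let $\chi\notin\mathcal E$ be affine. We claim that only finitely many $k$ satisfy

$$E_{k-1}\le\chi(\tau_{k-1})\quad\text{and}\quad E_k>\chi(\tau_k).$$

Along an infinite sequence of such indices, (14) would give $E_k-\chi(\tau_k)\to0$, and (F1) would give $\rho_k\to0$. Then (F2) would force $\chi\in\mathcal E$. This proves the claim.

By (12) and (14), the ratio $E_k/\tau_k$ is bounded. If its lower and upper limits differed, a linear function outside $\mathcal E$ with intermediate slope would contradict the claim. So $E_k/\tau_k\to\kappa\in\mathbb R$. Applying the claim to affine functions of slope $\kappa$ shows in the same way that $E_k-\kappa\tau_k$ has a limit in $[-\infty,+\infty]$.

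By (F1) and the lower bound in (12), $\liminf\rho_k=0$. The function $\psi$ given by (F2) must have slope $\kappa$. Hence the limit of $E_k-\kappa\tau_k$ is finite. Summing (14), we obtain

$$\sum_{k=p+1}^qD_k\le C(\tau_q-\tau_p)+\varepsilon_p\quad\text{for all }q>p,\qquad\text{where }\varepsilon_p\to0.\tag{15}$$

In particular, $D_k\to0$.

*Step 3. The dual increments tend to zero.* Put

$$\tilde u_i^k:=f_i(x^{k-1})/r_k=(1+\delta_{k-1})u_i^{k-1}.$$

The numbers $u_i^k$ and $\tilde u_i^k$ lie in a fixed closed half-line contained in $\operatorname{dom}\theta$. On this half-line, $\theta''(u)$ and $u\theta''(u)$ are bounded. Thus $\theta'(\tilde u_i^k)-\theta'(u_i^{k-1})\to0$, and it remains to show that $\theta'(\tilde u_i^k)-\theta'(u_i^k)\to0$.

If $h_k=O(r_k)$, then (9) gives $\|x^k-x^{k-1}\|\le Cr_k\sqrt{D_k}$. So $\tilde u_i^k-u_i^k\to0$, which suffices.

In the other case of (A$_3$), weak convexity and (9) give

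$$L(x^k,\lambda^k)-L(x^{k-1},\lambda^k)\le\|g^k\|\,\|x^k-x^{k-1}\|+C\|x^k-x^{k-1}\|^2\le Cr_kD_k.$$

Consequently,

$$\sum_iw_i\big[\theta(\tilde u_i^k)-\theta(u_i^k)-\theta'(u_i^k)(\tilde u_i^k-u_i^k)\big]=D_k+\frac{L(x^k,\lambda^k)-L(x^{k-1},\lambda^k)}{r_k}\le CD_k.$$

If $M$ bounds $\theta''$ on the half-line, each bracket is at least $(\theta'(\tilde u_i^k)-\theta'(u_i^k))^2/(2M)$. Hence $\lambda^k-\lambda^{k-1}\to0$ in both cases.

*Step 4. Convergence.* Put $\bar\omega_p:=\sup_{k>p}\omega_k$, and let $q(p)$ be the first index with $\tau_{q(p)}\ge\tau_p+\sqrt{\bar\omega_p}$. Then $\tau_{q(p)}-\tau_p\to0$, so (15) gives $\sum_{p<k\le q(p)}D_k\to0$. By (9) and Step 3, Proposition 4.1 applies, and

$$\operatorname{diam}\{\lambda^k\mid p\le k\le q(p)\}\to0.$$

On the other hand, (10) yields

$$\sqrt{\bar\omega_p}\min_{p<k\le q(p)}\rho_k^2\ \le\sum_{p<k\le q(p)}\delta_k\rho_k^2\ \le\ \bar\omega_p\sum_{p<k\le q(p)}D_k.$$

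There are thus indices $k(p)>p$ with $\rho_{k(p)}\to0$ and $\lambda^{k(p)}-\lambda^p\to0$. Every cluster point of $(\lambda^p)_p$ therefore belongs to the finite set $\Lambda(c)$. A bounded sequence whose increments tend to zero has a connected cluster set. So $\lambda^k\to\lambda^\infty\in\Lambda(c)$.

*Step 5. The KKT conditions.* Let $\bar x$ be a primal cluster point. Since $u_i^k\le C$ and $\lambda_i^kf_i(x^k)=O(r_k)$, the pair $(\bar x,\lambda^\infty)$ satisfies feasibility and complementarity.

By (A$_2$), $\sum_kh_k=\infty$. Given $p$, let $q$ now be the first index with $h_{p+1}+\dots+h_q\ge1$. These sums are bounded in $p$. By (9), (12) and the Cauchy-Schwarz inequality,

$$\max_{p<k\le q}\|x^k-x^p\|\to0\qquad\text{and}\qquad\min_{p<k\le q}\|g^k\|\to0.$$

The graph of $\partial_xL$ is closed, so $0\in\partial_xL(\bar x,\lambda^\infty)$. □

In the following case, no assumption on the iterates remains.

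**Corollary 4.1.** *Let the $f_i$ be polynomials, and suppose that the feasible set is bounded and satisfies the Mangasarian-Fromovitz condition at each point. Use the log-barrier with weights linearly independent over $\mathbb Q$, a constant step size, and $r_k=k^{-\alpha}$ with $0<\alpha<1$. Then the dual sequence of* (6) *converges from every strictly feasible starting point. Its limit lies in a finite set that depends only on the data and the weights.*

*Proof.* The iterates exist and are feasible, hence bounded. Apply Lemma 4.1, and then Theorem 4.1 with $c=0$. □

**Remark 4.1.** For convex data and the exponential penalty, the limit in Theorem 4.1 is the weighted $\theta^*$-center. This is the multiplier that minimizes $H(\lambda):=\sum_i\lambda_i(\ln(\lambda_i/w_i)-1)$. To see it, take for $c$ a primal cluster point, which is optimal. For any multiplier $\mu$,

$$L(x^k,\lambda^k)-\langle g^k,x^k-c\rangle\le L(c,\lambda^k)\le f_0(c)\le L(x^k,\mu).$$

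Hence $H(\lambda^k)-H(\mu)\le\sum_iu_i^k(\lambda_i^k-\mu_i)\le\rho_k$, and $\liminf\rho_k=0$. This answers the nonsmooth question of [4] for the exponential penalty, semialgebraic data and the algorithms of §4.1.

### 4.4. The Converse and Further Examples

**Theorem 4.2.** *Let $m\ge2$. Suppose that $\theta$ is the log-barrier with weights linearly dependent over $\mathbb Q$, or the inverse barrier with arbitrary weights. Then there are data on $\mathbb R^2$ satisfying* (H$_1$), *and a run of* (6) *satisfying* (A$_1$)-(A$_3$), *such that $(x^k)_k$ converges to the unique solution of $(P)$ and $(\lambda^k)_k$ does not converge.*

*Proof.* Choose $n\ne0$ with $\sum_in_iw_i=0$. For the log-barrier, take $n\in\mathbb Z^m$ and put $a_i(t):=(1+t)^{n_i}$. For the inverse barrier, take $n\in\,]-1,1[^m$ and put $a_i(t):=1/(1+n_it)$. With $x=(y,z)$, define

$$f_0(x)=z+y^4,\qquad f_i(x)=-z\,a_i\Big(\frac{z^2}{y^2+z^2}\Big),\qquad f_i(0)=0.$$

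Each constraint is semialgebraic, positively homogeneous of degree one, and smooth away from the origin. It is therefore Lipschitz. The feasible set is $\{z\ge0\}$, and the unique solution is $0$. With $\bar w:=\sum_iw_i$, the choice of $n$ gives

$$f(x,r)=y^4+z+r\bar w\,\theta(-z/r).$$

Take $h_k=r_k=k^{-1/3}(2+\sin\ln\ln k)$. Start, with $y,z>0$, at an index beyond which this sequence decreases. Then (A$_3$) holds. So does (A$_2$)(a), because $1/r_{k+1}-1/r_k=O(k^{-2/3})$.

Put $\zeta_k:=z_k/r_k$. Iteration (6) becomes

$$y_k+4r_ky_k^3=y_{k-1},\qquad\zeta_k=T(\zeta_{k-1}r_{k-1}/r_k),$$

where $T$ is the proximal map of $\zeta\mapsto\zeta+\bar w\theta(-\zeta)$. This map has a unique fixed point $\bar\zeta>0$ and is a strict contraction on bounded intervals. It also satisfies $T(s)\le\max\{M,s-\frac12\}$ for some $M$.

Thus $z_k\le\max\{Mr_k,\,z_{k-1}-r_k/2\}$. Since $\sum r_k=\infty$, we have $\zeta_k\le M$ infinitely often. Since $r_{k-1}/r_k\to1$, this bound then holds for all large $k$. The contraction property gives $\zeta_k\to\bar\zeta$.

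The first recursion gives $y_k^{-2}-y_{k-1}^{-2}\sim8r_k$, so $y_k^{-2}\sim12kr_k$. Hence $x^k\to0$, while

$$z_k^2/y_k^2\sim12\,\bar\zeta^{\,2}(2+\sin\ln\ln k)^3.$$

Therefore $t_k:=z_k^2/(y_k^2+z_k^2)$ does not converge. The numbers $\lambda_i^k=w_i\theta'(-\zeta_ka_i(t_k))$ are bounded, and they do not converge when $n_i\ne0$. □

The next example shows that (A$_2$)(b) cannot be relaxed to $1/r_{k+1}-1/r_k=O(k^\varepsilon h_k)$ for any $\varepsilon>0$, even for convex polynomials.

**Example 4.1.** Let $p\ge4$ be even and put $\alpha:=p/(p-2)$. Take

$$f_0=z,\qquad f_1=-z,\qquad f_2=y^p-z,$$

with the exponential penalty and unit weights. Run (6) from $y_0>0$, with $h_k=1$ and $1/r_k=k^\alpha(2+\sin\ln k)$. The sequence $1/r_k$ is increasing, with increments $O(k^{2/(p-2)})$.

Since $f(0,r)=2r$ and $f(x,r)\ge y^p+r$, the convex proximal inequality gives

$$\|x^k\|^2+\|x^k-x^{k-1}\|^2+2y_k^p\le\|x^{k-1}\|^2+2r_k.$$

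As $\sum r_k<\infty$, both $y_k$ and $g^k=x^{k-1}-x^k$ tend to $0$. Hence $\lambda_1^k+\lambda_2^k\to1$. Also $\lambda_2^k\ge\lambda_1^k$, so eventually $\lambda_2^k\in[\frac13,2]$.

From $y_k+p\lambda_2^ky_k^{p-1}=y_{k-1}$ we obtain

$$y_k^{2-p}-y_{k-1}^{2-p}=p(p-2)\lambda_2^k+o(1).$$

Thus $y_k^p/r_k=\ln(\lambda_2^k/\lambda_1^k)$ stays between two positive constants, and $z_k=y_k^p-r_k\ln\lambda_2^k=O(r_k)$. If $\lambda^k$ converged, both $k^\alpha y_k^p$ and $y_k^p/r_k$ would have positive limits. Then $k^\alpha r_k$ would converge, which is false.

This run satisfies all the hypotheses of Theorems 3.1 and 4.1 of [4], including condition (C) there. Those two statements therefore do not hold as written. The gap is in the proof of [4, Lemma 3.3], which places limits of vectors spanned by the gradients at $x^k$ in the span of the gradients at $x^\infty$. This can fail when the rank drops in the limit, as it does here.

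**Example 4.2.** With equal weights, the log-barrier can have a continuum of centers for polynomial data satisfying the Mangasarian-Fromovitz condition. For $y\in\mathbb R^3$, put $S:=y_1+y_2+y_3$, $f_0=z$ and

$$f_i=S^3-32\,S\,y_jy_l+64\,y_1y_2y_3-z,\qquad\{i,j,l\}=\{1,2,3\}.$$

Let $\mu>0$ lie on the curve $\sum_i\mu_i=1$, $\mu_1\mu_2\mu_3=1/32$. At $(y,z)=(r^{1/3}\mu,3r)$ we have $f_i=-r/\mu_i$. With unit weights, the multiplier estimate is thus $\mu$. Moreover, $\partial_zL=0$ and

$$\partial_{y_i}L=r^{2/3}(3-3-64\mu_j\mu_l+64\mu_j\mu_l)=0.$$

The whole curve lies in $\Lambda(0)$.

**Example 4.3.** For the exponential penalty, Theorem 3.1 does not extend to subanalytic data. Take unit weights, and a nonconstant analytic arc $\mu:[-1,1]\to\,]0,1[^2$ along which $\sum_i(\mu_i\ln\mu_i-\mu_i)$ is constant. Put $t:=-\sum_i\mu_i\ln\mu_i$ and $a_i:=-(\ln\mu_i)/t$. Then $\sum_i\mu_ia_i=1$ and $\sum_i\mu_i'a_i=0$, so $\sum_i\mu_ia_i'=0$.

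Extend each $a_i$ continuously by constants. Set $f_0=z$ and $f_i=-z\,a_i(y/z)$, with $f_i=0$ when $z=0$. These functions are Lipschitz and subanalytic. For $|s|<1$, the point $r\,t(s)\,(s,1)$ is critical for $f(\cdot,r)$ and has multiplier estimate $\mu(s)$. Hence $\Lambda(0)$ is infinite.

## 5. Concluding Remarks

Theorems 4.1 and 4.2 determine which of the three weighted penalties give dual convergence, under (A$_1$)-(A$_3$), on all locally Lipschitz semialgebraic programs with $m\ge2$ constraints. The converse uses nonsmooth data. For polynomial data and equal weights, Example 4.2 shows that the log-barrier can have infinitely many centers. We have not decided whether its dual sequence can then fail to converge under the same assumptions.

Two other questions remain. The proof gives no explicit bound on $N$ and no rate of convergence. For the log-barrier, a quantitative version should involve the size of the integer relations that the weights must avoid, in terms of the degrees of the data. Also, the parameter in Example 4.1 is both fast and oscillating. Our argument does not cover fast regular choices such as $r_k=q^k$ with $0<q<1$.
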